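# Limits of loss minimization for sharp treatment effect bounds with unobserved confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Rosenbaum's sensitivity model with parameter $\Gamma>1$, one regression gives the sharp bound on the conditional mean of an unobserved potential outcome. We show that no finite number of prespecified regressions gives the sharp bound on the treatment effect for all distributions. For outcomes in $[0,1]$ and $k\ge\max\{6,\log\Gamma\}$, the best valid bound on the conditional effect built from $k$ nuisance functions has a worst-case gap of exact order
$$\min\{\log\Gamma,(\log\Gamma)^2\}/k^2 .$$
The lower bound covers estimating equations, convex losses, and nonconvex losses whose minimizer is either unique and continuous or stored in $k$ bits. The obstruction is the nonconvexity of the model. For regions of upward and downward odds distortions with a $C^2$ boundary curve, seven estimating equations are exact if the region is convex; otherwise $k$ equations leave a gap of order $k^{-2}$. At fixed $\Gamma$, root-$n$ estimation of the sharp bound on the average effect takes order $n^{1/4}$ nuisance functions, when these are known exactly and nothing else is assumed. The best subclassification into $N$ strata has worst-case error of order $(\log N)^{-2}$.

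## 1 Introduction

Let $Z\in\{0,1\}$ be a treatment, $Y(1),Y(0)\in[0,1]$ potential outcomes, and $X$ a vector of covariates with $0<P(Z=1\mid X)<1$. The data are independent copies of $(X,Z,Y)$, where $Y=Y(Z)$. The targets are the conditional average treatment effect (CATE) $\tau(x)=E[Y(1)-Y(0)\mid X=x]$ and its mean, the average treatment effect (ATE). We suppose that
$$\{Y(1),Y(0)\}\perp Z\mid X,U$$
for an unobserved $U$. At a given covariate value, the influence of $U$ on treatment is described by
$$r(u)=\frac{\operatorname{odds}(Z=1\mid X=x)}{\operatorname{odds}(Z=1\mid X=x,U=u)} .$$

**Definition 1** (Rosenbaum [17]). The $\Gamma$-model holds if $r(u)\le\Gamma r(\tilde u)$ for almost all $x,u,\tilde u$.

Yadlowsky, Namkoong, Basu, Duchi and Tian [21] showed that the sharp lower bound on $E[Y(1)\mid Z=0,X]$ in this model minimizes an asymmetric squared loss. Bounding the two arms separately then gives a lower bound $\tau^-$ on the treatment effect. It depends on a handful of regression functions, each of which can be fitted by a black-box learner.

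One confounder need not be worst for both arms, so $\tau^-$ can lie below the sharp bound, which we call $\tau^\sharp$. The discussion in [21] leaves a joint analysis of the arms to future work. One might expect a few more regressions to close the gap, since a few suffice in the related marginal sensitivity model [7, 8]. We determine, up to universal constants, how much of the gap $k$ regressions can close.

### 1.1 Limits on bounding treatment effects

We treat lower bounds on the effect; upper bounds follow on replacing $Y$ by $1-Y$. Put
$$L=\log\Gamma,\qquad \rho_k=\min\{L,L^2\}/k^2 .$$

Theorem 2.1 shows that the smallest worst-case gap attainable with $k\ge\max\{6,L\}$ nuisance functions is of order $\rho_k$. The nuisances may solve any estimating equations or minimize any convex losses, each chosen in light of the previous solutions. Definition 2 gives the precise class, which includes many nonconvex losses.

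The matching upper bound improves on $\tau^-$. Mean, quantile and expectile regressions achieve a gap $O(L/k^2)$, and estimating equations achieve $O(L^2/k^2)$. With six equations the gap is at most $L^2/4$, whereas that of $\tau^-$ can be of order $L$ as $\Gamma\downarrow1$.

Theorem 2.2 explains the contrast with the marginal model. For odds-ratio models with a $C^2$ boundary curve, finitely many estimating equations suffice exactly when the allowed odds distortions form a convex region.

Section 3 turns to the ATE. The error $\rho_k$ persists for every estimator and sample size, even when the $k$ nuisance functions are constant and known. No continuous finite-dimensional score preserves $\tau^\sharp$ for all distributions. At fixed $\Gamma$, preserving it to accuracy $\epsilon$ takes $\exp\{\Theta(\epsilon^{-1/2})\}$ strata in the worst case. For $\tau^-$, a two-dimensional score and $O(\epsilon^{-2})$ strata suffice.

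### 1.2 Related Work

For the marginal sensitivity model [19, 22], Dorn and Guo [7] proved that one confounder attains the bounds for both arms. Dorn, Guo and Kallus [8] estimate the resulting sharp bound from a fixed number of regressions. Rosenbaum's restriction is a union of restrictions of the marginal type. This decomposition is familiar from robust Bayesian analysis and the theory of expectiles [20, 2], and Bücker [4] uses it for a single mean with nonresponse. Our formula for $\tau^\sharp$ (Lemma 2.1) combines it with the construction of [7], and we use it only as a tool. Frauen et al. [10] handle general sensitivity models by fitting the whole conditional outcome law. We know of no earlier result showing that a sharp bound in an odds-ratio model needs unboundedly many nuisance functions.

Counting the dimensions a loss needs to recover a functional is the subject of elicitation complexity [13, 11]. We borrow two facts from it: loss minimizers have convex level sets [15], and minimizers of convex losses are fixed by finitely many moments [9]. Some functionals, such as the mode, are known to have infinite complexity [5]. Here the complexity arises from contrasting two quantities that each need one regression, and we find the rate of approximation.

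Several proof devices are standard. We hide bumps in the kernel of linear measurements, as in lower bounds for global optimization [14]. We apply the Borsuk–Ulam theorem as in the theory of nonlinear widths [6], and hide heterogeneity in a continuous covariate as in [16]. Section 3.1 takes the structure-agnostic view of [1]. The main new ingredient is the pair of families in Lemma 2.3.

**Notation.** Let $\gamma=\Gamma-1>0$. To make the arms symmetric, put $W(1)=Y(1)$, $W(0)=1-Y(0)$ and $W=W(Z)$. Let $\mathcal P$ be the set of laws of $(Z,W)$ with $e_z=P(Z=z)>0$ for both $z$. We write $P=(e_1,F_1,F_0)$, where $F_z$ is the distribution function of $W$ given $Z=z$. The mean of $F$ is $\mu_F$, and $q$ is a $p$-quantile if $F(q-)\le p\le F(q)$. A law $\mathbb P$ of $(X,Z,W)$ has conditional laws $P_x\in\mathcal P$.

## 2 Limits for the Conditional Average Treatment Effect

Throughout this section we fix $x$ and write $P$ for $P_x$.

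### 2.1 The sharp bound

For a nonempty compact $K\subset[1,\infty)^2$, say that *model $K$* holds if $1/a\le r(U)\le b$ almost surely for some $(a,b)\in K$. By Bayes' rule, $r$ is the density of $U\mid Z=0$ with respect to $U\mid Z=1$, so $E[r(U)\mid Z=1]=1$. Taking $1/a=\operatorname{ess\,inf}r$ shows that the $\Gamma$-model is model $K=\{a,b\ge1: ab=\Gamma\}$. Define
$$m_F(a,b)=\max_{q\in[0,1]}\left\{q+a^{-1}E_F(W-q)_+-bE_F(q-W)_+\right\}. \tag{1}$$
Unless $a=b=1$, the objective has right derivative $(b-1/a)\{\alpha-F(q)\}$, where $\alpha=(1-1/a)/(b-1/a)$. It is therefore concave, and its maximizers are the $\alpha$-quantiles.

**Lemma 2.1.** The smallest treatment effect compatible with $P$ and model $K$ is
$$\tau_K(P)=E_PW-1+\min_{(a,b)\in K}\left\{e_0\,m_{F_1}(a,b)+e_1\,m_{F_0}(b,a)\right\}.$$

*Proof.* The effect equals $EW-1+e_0E[W(1)\mid Z=0]+e_1E[W(0)\mid Z=1]$. If $1/a\le r\le b$, then for every $q$,
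$$E[W(1)\mid Z=0]=q+E[r(U)(W-q)\mid Z=1]\ge q+a^{-1}E_{F_1}(W-q)_+-bE_{F_1}(q-W)_+ .$$
The same argument with $1/r\in[1/b,a]$ bounds the other arm.

For attainment, take $U$ constant if $a=1$ or $b=1$, since both values of $m$ are then means. Otherwise let $U$ be binary with $P(U=1\mid Z=1)=\alpha$ and $P(U=1\mid Z=0)=b\alpha$. Then $r(1)=b$ and $r(0)=1/a$. Put $\alpha'=1-b\alpha$. Given $U$, and independently of $Z$, draw $(V_1,V_0)$ uniformly from $(0,\alpha)\times(\alpha',1)$ if $U=1$, and from $(\alpha,1)\times(0,\alpha')$ if $U=0$.

Set $W(z)=F_z^{-1}(V_z)$. Since $V_z$ is uniform given $Z=z$, the observed law is $P$. The two inequalities become equalities at $q=F_1^{-1}(\alpha)$ and $q=F_0^{-1}(\alpha')$ respectively. ∎

For the $\Gamma$-model, write $a=e^u$ with $u\in[0,L]$, and put
$$S_F(q)=q-\mu_F+\gamma E_F(q-W)_+,\qquad M_F(u)=\max_{q\in[0,1]}\{q-e^{-u}S_F(q)\}. \tag{2}$$
Lemma 2.1 becomes
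$$\tau^\sharp(P)=E_PW-1+\min_{0\le u\le L}\Psi_P(u),\qquad \Psi_P(u)=e_0M_{F_1}(u)+e_1M_{F_0}(L-u). \tag{3}$$

The function $S_F$ is linear in $F$ and has right derivative $1+\gamma F(q)$. Thus the maximizers in (2) are the quantiles at level $p(u)=(e^u-1)/\gamma$. Substituting the maximizer $Q_F(u)=F^{-1}(p(u))$ gives
$$M_F(u)=e^{-u}\Big\{\mu_F+\int_0^uQ_F(t)e^t\,dt\Big\}. \tag{4}$$
Hence $M_F\in[0,1]$ and $M_F'=Q_F-M_F$ almost everywhere, so $M_F$ is 1-Lipschitz.

The root $\theta_F$ of $S_F$ is the expectile estimated in [21]. Taking $q=\theta_F$ in (2) shows that $M_F\ge\theta_F$, with equality when $e^u=1+\gamma F(\theta_F)$. The bound of [21] is
$$\tau^-(P)=E_PW-1+e_0\theta_{F_1}+e_1\theta_{F_0}, \tag{5}$$
which minimizes the two terms of $\Psi_P$ separately.

### 2.2 Bounds built from $k$ regressions

A *summary* $T$ assigns to each $P\in\mathcal P$ a nonempty subset $T(P)$ of some set $\mathcal H$. Its elements are the population values that the nuisance functions may take at $x$. Its *level sets* are $\{P:\eta\in T(P)\}$, for $\eta\in\mathcal H$.

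**Definition 2.** A summary has *size $k$* if at least one of the following holds.

- **(a)** For each $P$ and $\eta\in T(P)$ there is a $P$-integrable $\psi(Z,W)\in\mathbb R^k$ such that $\eta\in T(P')$ whenever $P'\in\mathcal P$ has a bounded density with respect to $P$ and $E_{P'}\psi=E_P\psi$.
- **(b)** $T$ is single-valued in $\mathbb R^k$, is continuous in total variation, and has convex level sets.
- **(c)** $\mathcal H$ has at most $2^k$ elements, and the level sets are convex.

Roots of $k$ estimating equations satisfy (a). So do minimizers of a loss that is convex in $\eta\in\mathbb R^k$ and integrable for each $\eta$. Indeed, a minimizer admits an integrable subgradient $\psi$ with mean zero (see [9]), and it remains a minimizer while that mean stays zero. Sizes in (a) add when later equations depend on earlier solutions, because the functions $\psi$ can be concatenated. The nuisances in [21] and [8] are of this type.

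Expected loss is linear in $P$, so the minimizers of any loss have convex level sets. Thus (b) and (c) cover nonconvex losses whose minimizer is unique and continuous, or is stored in $k$ bits. Some such restriction is needed, since one real number can encode a whole distribution.

A function $g:\mathcal H\to\mathbb R$ is *valid* if $g(\eta)\le\tau^\sharp(P)$ whenever $\eta\in T(P)$. Its *gap* is
$$\sup\{\tau^\sharp(P)-g(\eta):P\in\mathcal P,\ \eta\in T(P)\}.$$
Let $R_k(\Gamma)$ be the infimum of the gap over all summaries of size $k$ and all valid $g$.

**Theorem 2.1.** Let $c_0=5\times10^{-7}$. For every $\Gamma>1$ and integer $k\ge\max\{6,L\}$,
$$c_0\,\rho_k\le R_k(\Gamma)\le121\,\rho_k .$$

Since $R_k$ is nonincreasing in $k$, it is positive for every $k$. The next two subsections prove the two inequalities.

### 2.3 A distribution with a continuum of worst confounders

Let $\xi$ have density $e^t/\gamma$ on $[0,L]$, so that its distribution function is $p$. Put
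$$\kappa=\frac1{L+3},\qquad h=\frac{\kappa L}{e^{L/3}-1}\le3\kappa,\qquad Q^\circ(t)=\kappa(t+3)-h\,1\{t<L/3\}.$$
The function $Q^\circ$ is increasing with values in $[0,1]$. Let $F^\circ$ be the law of $Q^\circ(\xi)$, a truncated exponential whose lowest part has been shifted to the left. Set $P^\circ=(1/2,F^\circ,F^\circ)$.

Since $\int_0^u(t+3)e^t\,dt=(u+2)e^u-2$, we have $\mu_{F^\circ}=\kappa(L+2)$. By (4),
$$M_{F^\circ}(u)=\kappa(u+2)+h\,(e^{L/3-u}-1)_+ . \tag{6}$$
Thus $\Psi_{P^\circ}$ attains its minimum $\kappa(L/2+2)$ at *every* point of $J=[L/3,2L/3]$. A nearly sharp valid bound must rule out a dip of $\Psi$ anywhere in $J$. The next lemma shows that such dips can be created independently.

**Remark.** Because $\theta_{F^\circ}\le M_{F^\circ}(L/3)$, this example gives
$$\tau^\sharp(P^\circ)-\tau^-(P^\circ)\ge\frac{L}{6(L+3)} .$$
The arXiv version of [21] states that $\tau^-$ is sharp when $Y(0)$ and $1-Y(1)$ have the same law. The unconfounded model with observed law $P^\circ$ has this symmetry, so that statement needs a further condition. (In the construction there, the two weights applied to the control density multiply instead of cancelling.) For continuous $F_z$, (3) shows that the exact condition is $\nu_1\nu_0=\Gamma$, where $\nu_z=1+\gamma F_z(\theta_{F_z})$. The validity of $\tau^-$ is unaffected.

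We first record how perturbations act on $S_F$ and $M_F$.

**Lemma 2.2.** Let $\delta$ and $w$ be functions on $\mathbb R$ with Lipschitz derivatives, supported in $[0,1]$ and $[0,L]$ respectively.

1. If $G=F+\delta'$ is a distribution function, then $\mu_G=\mu_F$, and both $E(W-q)_+$ and $E(q-W)_+$ increase by $\delta(q)$. In particular, $S_G=S_F+\gamma\delta$.
2. If $Q=Q_F+w+w'$ is nondecreasing with values in $[0,1]$, then the law $G$ of $Q(\xi)$ has $\mu_G=\mu_F$ and $M_G=M_F+w$.

*Proof.* For part 1, integrate $\delta''$ by parts against $y$, $(y-q)_+$ and $(q-y)_+$. For part 2, use $\int_0^u(w+w')e^t\,dt=e^uw(u)$, first at $u=L$ to obtain the mean and then in (4). ∎

**Lemma 2.3.** Let $m\ge L/3$ be an integer and $\Delta=L/(3m)$. The following families exist. All their members have $e_1=1/2$ and outcome densities at most $2\Gamma(L+3)/\gamma$.

1. An affine family $\{P_\omega:\omega\in[-1,1]^m\}$ with $P_0=P^\circ$ and $1/2\le dP_\omega/dP^\circ\le3/2$, such that
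$$\tau^\sharp(P_\omega)\le\tau^\sharp(P^\circ)-\omega_j\,\kappa\Delta^2/150\qquad\text{whenever }\omega_j\in\{0,1\}.$$
2. A family $\{\tilde P_\sigma:\sigma\in\{-1,1\}^m\}$ with $\tau^\sharp(\tilde P_\sigma)=\tau^\sharp(P^\circ)$ for all $\sigma$, such that for every distribution $\Pi$ of $\sigma$ and every $j$,
$$\tau^\sharp(E_\Pi\tilde P_\sigma)\le\tau^\sharp(P^\circ)-\Pi_j\,\kappa\Delta^2/3000,\qquad \Pi_j=\min_{\pm}\Pi(\sigma_j=\pm1).$$

The proof is in Appendix A.1. In the first family each coordinate opens its own dip. In the second the perturbations of the two arms cancel exactly, but mixing distinct members destroys the cancellation.

**Proposition 2.1.** Let $T$ have size $k\ge\max\{1,L\}$. There are laws $P_+,P_-$ from Lemma 2.3 that lie, together with their midpoint $\bar P$, in one level set of $T$ and satisfy
$$\Big|\tau^\sharp(\bar P)-\tfrac12\{\tau^\sharp(P_+)+\tau^\sharp(P_-)\}\Big|\ge c_0\rho_k. \tag{7}$$

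*Proof.* Take $m=k+2$ and $\Omega=\{\omega:\omega_m=0,\ \|\omega\|_\infty=1\}$. This is a $k$-dimensional sphere.

In case (a), choose $\eta\in T(P^\circ)$ and the corresponding $\psi$. The map $\omega\mapsto E_{P_\omega}\psi-E_{P^\circ}\psi$ is linear with values in $\mathbb R^k$, so it vanishes at some $\omega\in\Omega$. Hence $\eta\in T(P_{\pm\omega})$.

In case (b), the Borsuk–Ulam theorem gives $\omega\in\Omega$ with $T(P_\omega)=T(P_{-\omega})$. By convexity of the level set, this value is also $T(P^\circ)$.

In both cases take $P_\pm=P_{\pm\omega}$, so that $\bar P=P^\circ$. One of $\pm\omega$ has a coordinate equal to 1, and the other has a coordinate equal to 0. Lemma 2.3(1) gives
$$\tau^\sharp(P^\circ)-\tfrac12\{\tau^\sharp(P_\omega)+\tau^\sharp(P_{-\omega})\}\ge\kappa\Delta^2/300. \tag{8}$$

In case (c), two of the $2^m$ laws $\tilde P_\sigma$ lie in a common level set, which also contains their midpoint. Lemma 2.3(2), at a coordinate where they differ, bounds the left side of (7) below by $\kappa\Delta^2/6000$.

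Finally, $\Delta\ge L/(9k)$ and $\kappa L^2\ge\min\{L,L^2\}/4$. Therefore $\kappa\Delta^2/6000\ge c_0\rho_k$. ∎

By (7), two laws in one level set have sharp bounds at least $c_0\rho_k$ apart. A valid $g$ cannot exceed the smaller bound. This proves the first inequality of Theorem 2.1, even with a known propensity score and bounded outcome densities.

### 2.4 Attaining the rate

Let $u_i=iL/m$. For each arm, form a set $\mathcal Q_z$ of thresholds consisting of

- the points $0,1/m,\dots,(m-1)/m$;
- quantiles of $F_z$ at levels $p(u_1),\dots,p(u_{m-1})$;
- the expectile $\theta_{F_z}$.

At each threshold, $S_{F_z}(q)$ is the mean regression of $\Gamma(q-W)_+-(W-q)_+$ in arm $z$. The *threshold bound* is (3) with each maximum in (2) restricted to $\mathcal Q_z$.

**Proposition 2.2.** Let $m\ge1$.

1. The threshold bound uses a summary of type (a) and size $6m$. It is valid, is never below $\tau^-$, and has gap at most $L/m^2$.
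2. There is a summary of type (a) and size $4m+2$ with a valid bound whose gap is at most $L^2/(4m^2)$.

See Appendix A.2 for the proof. The second bound replaces the curve $u\mapsto(e^{-u},e^{u-L})$ by $m$ chords and solves a convex–concave problem on each. Taking $m=\lfloor k/6\rfloor\ge k/11$ and the better of the two bounds completes the proof of Theorem 2.1.

### 2.5 Which sensitivity models have finite complexity?

Let $\bar a>1$, and let $f:[1,\bar a]\to[1,\infty)$ be nonincreasing and twice continuously differentiable. Consider model $K_f=\{(a,f(a)):1\le a\le\bar a\}$. It allows the confounder to multiply the treatment odds by as much as $a$, provided it divides them by at most $f(a)$. The marginal sensitivity model has $f\equiv\bar a$, and Rosenbaum's has $f(a)=\Gamma/a$ with $\bar a=\Gamma$.

Define $R_k(f)$ as above, with $\tau_{K_f}$ in place of $\tau^\sharp$ and using only summaries of type (a).

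**Theorem 2.2.** If $f$ is concave, then $R_7(f)=0$. Otherwise there are constants $0<c_f\le C_f<\infty$ such that
$$c_fk^{-2}\le R_k(f)\le C_fk^{-2}\qquad\text{for all }k\ge1 .$$

The proof is in Appendix A.3. Concavity of $f$ says that the region $\{1\le b\le f(a)\}$ is convex. For the marginal model this region is a square, while for Rosenbaum's it is the region under a hyperbola.

## 3 Limits for the Average Treatment Effect

The $\Gamma$-model does not link different covariate values. Applying Lemma 2.1 at each $x$, with the smallest minimizer in (3), shows that the sharp ATE bound is $\tau^\sharp(\mathbb P)=E\,\tau^\sharp(P_X)$. Likewise $\tau^-(\mathbb P)=E\,\tau^-(P_X)$.

### 3.1 Estimation with known nuisance functions

An orthogonal estimator does more than plug in its nuisance functions: it returns to the sample to correct them. The next result shows that no such correction removes the gap.

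**Theorem 3.1.** Let $T$ have size $k\ge\max\{1,L\}$. There is $\eta\in\mathcal H$ such that, for every $n$ and every estimator $\hat\tau$ based on $n$ observations,
$$\sup_{\mathbb P}E_{\mathbb P}\,|\hat\tau-\tau^\sharp(\mathbb P)|\ge c_0\rho_k/2 .$$
The supremum is over laws with $X$ uniform on $[0,1]$, propensity score $1/2$, and $\eta\in T(P_x)$ for all $x$.

Conversely, for $k\ge6$ there are a summary $T$ of size $k$ and a valid $g$ such that, for every $\mathbb P$ and every measurable choice $\eta(x)\in T(P_x)$,
$$E_{\mathbb P}\Big|\frac1n\sum_{i=1}^ng(\eta(X_i))-\tau^\sharp(\mathbb P)\Big|\le121\rho_k+n^{-1/2}.$$

See Appendix B.1 for the proof. Fix $\Gamma$, and suppose that the nuisance functions are known exactly and that nothing else is assumed about $x\mapsto P_x$. Then order $n^{1/4}$ of them are necessary and sufficient for uniform root-$n$ estimation of $\tau^\sharp$.

For $\tau^-$, the two expectiles suffice. Writing $\vartheta_z(x)$ for $\theta_{F_z}$ under $P_x$, equation (5) gives
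$$\tau^-(\mathbb P)=E\left[W-1+(1-Z)\vartheta_1(X)+Z\vartheta_0(X)\right]. \tag{9}$$

### 3.2 Scores and subclassification

Without hidden confounding, $X$ can be replaced by the propensity score [18] or by prognostic scores [12]. For a function $s$ of the covariates, let $\tau^\sharp(\mathbb P;s)$ and $\tau^-(\mathbb P;s)$ be the bounds computed, with the same $\Gamma$, after replacing $X$ by $s(X)$.

The bound $\tau^-$ tolerates such reductions. Since $S_F$ is increasing in $q$ and linear in $F$, the expectile of a mixture lies between the extreme expectiles of its components. By (9), the score $(\vartheta_1,\vartheta_0)$ preserves $\tau^-$ exactly. Dividing its range into at most $N$ equal squares changes $\tau^-$ by at most $1/\lfloor\sqrt N\rfloor$.

**Theorem 3.2.**

1. Let $H:\mathcal P\to\mathbb R^k$ be any map that is continuous in total variation, with $k\ge\max\{1,L\}$. There is a law $\mathbb P$ with binary $X$ for which the score $s(x)=H(P_x)$ gives
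$$\tau^\sharp(\mathbb P;s)\ge\tau^\sharp(\mathbb P)+c_0\rho_k .$$
2. There are constants $0<c_\Gamma\le C_\Gamma<\infty$ such that, for all $N\ge2$,
$$\frac{c_\Gamma}{(\log N)^2}\le\sup_{\mathbb P}\ \inf_{s}\ |\tau^\sharp(\mathbb P;s)-\tau^\sharp(\mathbb P)|\le\frac{C_\Gamma}{(\log N)^2},$$
where the infimum is over measurable functions $s$ with at most $N$ values.

The proof is in Appendix B.2. In part 1 the reduced analysis is invalid: its bound exceeds the ATE of a distribution that satisfies the $\Gamma$-model given $X$. In part 2 the strata may be chosen with full knowledge of $\mathbb P$, so the lower bound applies however they are learned.

## 4 Discussion

The fixed number of regressions in [21] cannot be combined with sharpness for all distributions. Refinements help at the rate $k^{-2}$, and for fixed $\Gamma$ a grid of quantile and mean regressions already attains that rate.

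These results concern reductions of the conditional law. If the whole law is known, (3) is a one-dimensional search. Its minimizer is a single number, but no fixed finite set of moments can certify global optimality at every distribution.

The lower bounds are worst-case statements, driven by distributions at which $\Psi_P$ is nearly flat. We have not optimized the constants, and they are far apart. Definition 2 lets each regression depend on the population values of earlier ones, but it does not cover losses chosen at random or from the sample. The upper bounds use exact nuisance values. Inference with estimated nuisances and growing $k$ requires a separate analysis.

## A Proofs for the CATE

### A.1 Proof of Lemma 2.3

Divide $J$ into cells $J_j=[t_j,t_j+\Delta]$, $j=1,\dots,m$, and put $\varepsilon=\Delta^2/60$. For $\omega\in[-1,1]^m$, define
$$w_\omega(t)=\varepsilon\,\omega_j\sin^2\{\pi(t-t_j)/\Delta\}\quad\text{for }t\in J_j,$$
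and $w_\omega=0$ outside $J$. Both $w_\omega$ and $w_\omega'$ vanish at the cell endpoints. Since $\Delta\le1$, almost everywhere
$$|w_\omega|+2|w_\omega'|+|w_\omega''|\le(1+2\pi+2\pi^2)/60<1/2. \tag{10}$$

**The first family.** Write $y=\kappa(t+3)$ for $t\in J$. The density of $F^\circ$ at $y$ is $e^t/(\gamma\kappa)$. As $y$ is the maximizer in (2) at $u=t$, equation (6) gives $S_{F^\circ}(y)=\kappa e^t$.

Put $\delta(y)=\kappa e^tw_\omega(t)/\gamma$ for these $y$, and $\delta=0$ elsewhere. Then
$$\delta''(y)=\frac{e^t}{\gamma\kappa}\,(w_\omega+2w_\omega'+w_\omega'')(t).$$
By (10), $F_\omega=F^\circ+\delta'$ is a distribution function whose density relative to $F^\circ$ lies in $[1/2,3/2]$. Let $P_\omega=(1/2,F_\omega,F^\circ)$, which is affine in $\omega$. By Lemma 2.2(1), the mean is unchanged and
$$S_{F_\omega}(y)=\kappa e^t\{1+w_\omega(t)\}.$$

Let $t$ be the midpoint of $J_j$, where $w_\omega=\varepsilon\omega_j$ and $w_\omega'=0$. Put $u=t+\log(1+\varepsilon\omega_j)$. Then $|u-t|\le2\varepsilon\le\Delta/2$, so $u\in J$. We have $S_{F_\omega}(y)=\kappa e^u$ and $S_{F_\omega}'(y)=e^u$. Thus $y$ is a maximizer in (2) at $u$, and $M_{F_\omega}(u)=y-\kappa=\kappa(t+2)$. Using (6) for the other arm,
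$$\Psi_{P_\omega}(u)=\kappa(L/2+2)-\frac\kappa2\log(1+\varepsilon\omega_j).$$
Part 1 follows from (3) and $\log(1+\varepsilon)\ge4\varepsilon/5$.

**The second family.** Put $Q_\sigma=Q^\circ+\kappa(w_\sigma+w_\sigma')$. This agrees with $Q^\circ$ outside $J$ and at every cell endpoint. By (10), its slope on $J$ lies in $[\kappa/2,3\kappa/2]$. Lemma 2.2(2) therefore applies: the law $G_\sigma$ of $Q_\sigma(\xi)$ has the mean of $F^\circ$, and
$$M_{G_\sigma}=M_{F^\circ}+\kappa w_\sigma .$$
Let $\sigma^*_j=-\sigma_{m+1-j}$, so that $w_{\sigma^*}(L-u)=-w_\sigma(u)$. For $\tilde P_\sigma=(1/2,G_\sigma,G_{\sigma^*})$ we get $\Psi_{\tilde P_\sigma}=\Psi_{P^\circ}$, and hence $\tau^\sharp(\tilde P_\sigma)=\tau^\sharp(P^\circ)$.

Now fix $j$, and put $u=t_j+\Delta/4$ and $y=Q^\circ(u)$. Then $Q_\sigma(u)=y+\sigma_jd$, where
$$d=\kappa\varepsilon\,(1/2+\pi/\Delta)\ge\pi\kappa\Delta/60 .$$
Consider
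$$D_\sigma(q)=M_{G_\sigma}(u)-q+e^{-u}S_{G_\sigma}(q).$$
This function is convex and nonnegative, and it vanishes with its derivative at $y+\sigma_jd$. For $t$ in the interior of $J_j$ we have $D_\sigma'(Q_\sigma(t))=e^{t-u}-1$. Therefore, on the interior of $Q_\sigma(J_j)=Q^\circ(J_j)$,
$$D_\sigma''\ge\frac{e^{-1/4}}{3\kappa/2}\ge\frac1{2\kappa}.$$
This interval contains $y$ and $y+\sigma_jd$, so $D_\sigma(y)\ge d^2/(4\kappa)\ge\kappa\Delta^2/1500$.

By convexity, $D_\sigma(q)\ge D_\sigma(y)$ if $q\le y$ and $\sigma_j=1$, and also if $q\ge y$ and $\sigma_j=-1$. Hence $E_\Pi D_\sigma(q)\ge\Pi_j\kappa\Delta^2/1500$ for every $q$. Since $S_F$ is linear in $F$,
$$M_{E_\Pi G_\sigma}(u)=E_\Pi M_{G_\sigma}(u)-\min_qE_\Pi D_\sigma(q)\le E_\Pi M_{G_\sigma}(u)-\Pi_j\kappa\Delta^2/1500 .$$
For the other arm, $M_F(L-u)$ is a maximum of linear functions of $F$, so its value at the mixture is at most its average. Adding the arms with weights $1/2$ gives
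$$\Psi_{E_\Pi\tilde P_\sigma}(u)\le\Psi_{P^\circ}(u)-\Pi_j\kappa\Delta^2/3000 .$$
As $u\in J$ minimizes $\Psi_{P^\circ}$, part 2 follows.

The density of $F^\circ$ is at most $\Gamma/(\gamma\kappa)$. The bounds on $dF_\omega/dF^\circ$ and on $Q_\sigma'$ give the stated density bound for both families. ∎

### A.2 Proof of Proposition 2.2

Once $e_1$ is fixed, each expectation within an arm is fixed by one moment. One moment also preserves the statement that $q$ is a $p$-quantile. Indeed, that statement holds exactly when $E[1\{W<q\}+t\,1\{W=q\}]=p$ for some $t\in[0,1]$.

**Part 1.** The summary records $e_1$ and $EW$. In each arm it records $m-1$ quantiles, the expectile, and the values of $S$ at the $2m-1$ thresholds other than the expectile, where $S$ is zero. The total is $6m$.

Restricting the maximum in (2) lowers it, so the bound is valid. The threshold $\theta_{F_z}$ keeps the restricted maximum at least $\theta_{F_z}$, so the bound is at least $\tau^-$.

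Fix an arm with law $F$, and let $u\in[u_i,u_{i+1}]$. Let $q^*$ be the largest $p(u)$-quantile in $[0,1]$, and let $q$ be the largest threshold not exceeding $q^*$. Then $q^*-q\le1/m$. Also $1+\gamma F(q)\ge e^{u_i}$. This is trivial for $i=0$, and otherwise holds because the recorded $p(u_i)$-quantile is at most $q^*$, hence at most $q$. Replacing $q^*$ by $q$ in (2) costs
$$\int_q^{q^*}\left[1-e^{-u}\{1+\gamma F(y)\}\right]dy\le\frac{1-e^{-L/m}}{m}\le\frac L{m^2}.$$
The weights $e_0,e_1$ sum to one, so the gap is at most $L/m^2$.

**Part 2.** Put $\ell=L/m$. For $i=1,\dots,m$ and $\lambda\in[0,1]$, define
$$\zeta_1=(1-\lambda)e^{-u_{i-1}}+\lambda e^{-u_i},\qquad \zeta_0=(1-\lambda)e^{u_{i-1}-L}+\lambda e^{u_i-L},$$
$$\Phi_i(\lambda;q_1,q_0)=e_0\{q_1-\zeta_1S_{F_1}(q_1)\}+e_1\{q_0-\zeta_0S_{F_0}(q_0)\}.$$
This function is continuous, affine in $\lambda$, and concave in $(q_1,q_0)\in[0,1]^2$. By the minimax theorem it has a saddle point, with value
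$$v_i=\min_\lambda\left\{e_0M_{F_1}(-\log \zeta_1)+e_1M_{F_0}(-\log \zeta_0)\right\}.$$

Take the summary $(e_1,EW,v_1,\dots,v_m)$. Given $P$, choose a saddle point for each $i$. Fix $e_1$ and $EW$ and, for each $i$, the two values $S_{F_z}(q_z)$ and the two quantile conditions that make $q_z$ a maximizer. Under any law with these $4m+2$ moments, $(q_1,q_0)$ still maximizes $\Phi_i(\lambda;\cdot)$, and $\Phi_i(\cdot\,;q_1,q_0)$ is unchanged. The saddle points and their values are therefore preserved, which verifies (a).

Direct multiplication gives
$$1\le\Gamma \zeta_1\zeta_0=1+2\lambda(1-\lambda)(\cosh\ell-1)\le\cosh^2(\ell/2)\le e^{\ell^2/4}.$$
Thus $-\log \zeta_1$ and $-\log \zeta_0$ sum to $L$ up to an error of $\ell^2/4$. Each ranges over all of $[0,L]$ as $i$ and $\lambda$ vary. Since $M_F$ is 1-Lipschitz, correcting the argument in the arm of smaller weight gives
$$\Big|\min_iv_i-\min_u\Psi_P(u)\Big|\le\ell^2/8 .$$
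Hence $g=EW-1+\min_iv_i-\ell^2/8$ is valid and has gap at most $\ell^2/4$. ∎

### A.3 Proof of Theorem 2.2

**Concave $f$.** Insert (1) into Lemma 2.1 with $b=f(a)$. The resulting function of $(a;q_1,q_0)$ is continuous and concave in $(q_1,q_0)$. It is convex in $a$, because $1/a$, $-f$, $1/f$ and $-a$ are convex. It therefore has a saddle point.

As in Appendix A.2, seven moments preserve that saddle point and its value. They are $e_1$, the two quantile conditions, and the four expectations $E_{F_z}(W-q_z)_+$ and $E_{F_z}(q_z-W)_+$. These also determine $EW$. Thus $\tau_{K_f}$ is itself a summary of type (a) and size 7.

**Upper bound for any $f$.** In (1), restrict $q$ to the points $j/m$, $0\le j<m$, and to quantiles at levels $j/m$, $1\le j<m$. Move from the largest $\alpha$-quantile down to the nearest threshold. The distance is at most $1/m$, and along the way the derivative $(b-1/a)\{\alpha-F(q)\}$ is at most $b/m$. Applying this in both arms, $O(m)$ moments give a valid bound with gap at most $\max\{\bar a,f(1)\}/m^2$. For small $k$, use the valid constant $g=-1$.

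**Lower bound for nonconcave $f$.** Choose $a_+\in(1,\bar a)$ with $f''(a_+)>0$. Since $f'\le0$ and $f\ge1$ throughout, $f'(a_+)<0$ and $f(a_+)>1$. Write
$$s(a)=1-1/a,\qquad t(a)=f(a)-1,\qquad\alpha(a)=\frac{s(a)}{s(a)+t(a)} .$$
The function $\alpha$ is nondecreasing, with positive derivative near $a_+$. For $e_1=1/2$, Lemma 2.1 reads
$$\tau_{K_f}=\mu_{F_1}+\mu_{F_0}-1-\tfrac12\max_a\{D_1(a)+D_0(a)\},$$
where
$$D_1(a)=\min_q\{s(a)E_{F_1}(W-q)_++t(a)E_{F_1}(q-W)_+\},$$
$$D_0(a)=\min_q\{(1-1/f(a))E_{F_0}(W-q)_++(a-1)E_{F_0}(q-W)_+\}.$$
We construct $F_1,F_0$ so that $D_1+D_0$ is maximal on a whole interval, and then perturb $F_1$.

*Step 1: the treated arm.* Let $C>0$ be small and $\beta=a_+-t(a_+)/t'(a_+)$. Near $a_+$, define $A(a)$ and $B(a)$ by
$$sA+tB=C(\beta-a),\qquad s'A+t'B=-C .$$
The determinant $st'-s't$ is negative, so $A$ and $B$ are continuously differentiable. Moreover $A(a_+)=0$ and $B(a_+)>0$. Differentiating the two equations gives
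$$sA'+tB'=0,\qquad(t'-s't/s)\,B'=-(s''A+t''B).$$
At $a_+$ the last right side is negative, as is $t'-s't/s$. Hence $B>0$, $B'>0>A'$ and $\alpha'>0$ on some interval $[a_-,a_+]$ with $1<a_-<a_+$. This interval does not depend on $C$. Put
$$q(a)=\frac{B(a_-)}{\alpha(a_-)}+\int_{a_-}^a(B'-A').$$

Let $F_1$ have an atom of mass $\alpha(a_-)$ at 0, satisfy $F_1(q(a))=\alpha(a)$ for $a_-\le a<a_+$, and place its remaining mass at $q(a_+)$. Since $q$ is proportional to $C$, the support lies in $[0,1]$ for small $C$.

We have $\alpha q'=B'$ and $(1-\alpha)q'=-A'$. Integrating from $a_-$ and from $a_+$ respectively,
$$E_{F_1}(q(a)-W)_+=B(a),\qquad E_{F_1}(W-q(a))_+=A(a).$$
The minimum defining $D_1(a)$ is attained at an $\alpha(a)$-quantile. Therefore
$$D_1(a)=\begin{cases}s(a)\mu_{F_1},&a\le a_-,\\ C(\beta-a),&a_-\le a\le a_+,\\ t(a)B(a_+),&a\ge a_+.\end{cases}$$

*Step 2: the control arm.* Let $p_0\in(0,1)$ solve $(1-1/f(a_+))(1-p_0)=(a_+-1)p_0$, and take $C\le p_0$. Let $F_0$ have mass $p_0$ at 0 and the rest at $C/p_0$. Then
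$$D_0(a)=\frac C{p_0}\min\{(1-1/f(a))(1-p_0),\ (a-1)p_0\}.$$
This equals $C(a-1)$ for $a\le a_+$ and is nonincreasing afterwards. So $D_1+D_0$ is nondecreasing up to $a_-$, constant on $[a_-,a_+]$, and nonincreasing after $a_+$.

*Step 3: perturbation.* On $I=(q(a_-),q(a_+))$ the law $F_1$ has density $\alpha'/q'$, which is bounded below. Divide $I$ into $m=k+1$ equal cells. On cell $j$, let $\delta_\omega$ be a squared-sine bump of height $c\,\omega_j/m^2$, as in Appendix A.1. For small $c>0$ independent of $m$, and all $\omega\in[-1,1]^m$, the function $F_1+\delta_\omega'$ is a distribution function with bounded density relative to $F_1$.

Take a summary of type (a) and size $k$, and a value $\eta$ at the unperturbed law. Its $k$ moments are affine in $\omega\in\mathbb R^{k+1}$, so some $\omega$ with $\|\omega\|_\infty=1$ preserves them. After a change of sign, $\omega_j=1$ for some $j$.

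Write the midpoint of cell $j$ as $q(a)$. There $\delta_\omega'=0$, so $q(a)$ remains an $\alpha(a)$-quantile. By Lemma 2.2(1), the means are unchanged and $D_1(a)$ increases by $\{s(a)+t(a)\}c/m^2$. Thus $\tau_{K_f}$ decreases by at least $s(a_-)c/(2m^2)$ within a single level set. This proves the lower bound. ∎

## B Proofs for the ATE

### B.1 Proof of Theorem 3.1

Take $P_\pm$, $\bar P$ and their common value $\eta$ from Proposition 2.1. Put $\bar\tau=\{\tau^\sharp(P_+)+\tau^\sharp(P_-)\}/2$. Let $X$ be uniform on $[0,1]$, and let $\mathbb P_0$ have $P_x=\bar P$ for all $x$.

Divide $[0,1]$ into $N$ equal intervals and attach an independent uniform sign to each. For a sign vector $\sigma$, let $\mathbb P_\sigma$ have conditional law $P_+$ or $P_-$ on each interval according to its sign. All these laws belong to the stated class.

Condition on the event that the $n$ covariates fall in different intervals. After averaging over $\sigma$, the sample then has the same law as under $\mathbb P_0$. Hence the total variation distance between $E_\sigma\mathbb P_\sigma^n$ and $\mathbb P_0^n$ is at most $n^2/(2N)$. Since $|\tau^\sharp|\le1$, we also have $E_\sigma|\tau^\sharp(\mathbb P_\sigma)-\bar\tau|\le N^{-1/2}$.

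We may truncate $\hat\tau$ to $[-1,1]$. Twice its maximal risk is then at least
$$E_{\mathbb P_0}|\hat\tau-\tau^\sharp(\bar P)|+E_{\mathbb P_0}|\hat\tau-\bar\tau|-\frac{n^2}N-\frac1{\sqrt N}\ \ge\ c_0\rho_k-\frac{n^2}N-\frac1{\sqrt N}.$$
Letting $N\to\infty$ proves the lower bound.

For the converse, use the better bound of Proposition 2.2 with $m=\lfloor k/6\rfloor$. Each $g(\eta(X_i))$ is within $121\rho_k$ of $\tau^\sharp(P_{X_i})$. The latter variables are independent, lie in $[-1,1]$, and have mean $\tau^\sharp(\mathbb P)$. ∎

### B.2 Proof of Theorem 3.2

**Part 1.** With $\Omega$ as in the proof of Proposition 2.1, the Borsuk–Ulam theorem gives $\omega\in\Omega$ with $H(P_\omega)=H(P_{-\omega})$. Let $X$ take two equally likely values, with these conditional laws. The score is constant, so $\tau^\sharp(\mathbb P;s)=\tau^\sharp(P^\circ)$. Now apply (8).

**Part 2, lower bound.** Take $m=\max\{\lceil2\log_2N\rceil,\lceil L\rceil\}$. Let $X=\sigma$ be uniform on $\{-1,1\}^m$, with conditional law $\tilde P_\sigma$. If $s$ has at most $N$ values, then entropy measured in bits satisfies
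$$\sum_j\operatorname{Ent}(\sigma_j\mid s)\ge\operatorname{Ent}(\sigma\mid s)\ge m-\log_2N\ge m/2 .$$
So $\operatorname{Ent}(\sigma_j\mid s)\ge1/2$ for some $j$.

Let $\Pi_j(s)$ be the smaller of the two conditional probabilities of $\sigma_j$ given $s$. Binary entropy is concave, increasing on $[0,1/2]$, and below $1/2$ at $1/10$. Jensen's inequality therefore gives $E\,\Pi_j(s)\ge1/10$. Applying Lemma 2.3(2) in each stratum,
$$\tau^\sharp(\mathbb P;s)\le\tau^\sharp(\mathbb P)-\frac{\kappa}{30000}\Big(\frac{L}{3m}\Big)^2 .$$

**Part 2, upper bound.** The functions $I_F(q)=E_F(q-W)_+$ are convex, 1-Lipschitz and bounded by 1 on $[0,1]$. By Bronshtein's theorem [3], for $0<\epsilon\le1$ such functions can be covered by $\exp(C\epsilon^{-1/2})$ balls of radius $\epsilon$ in the uniform norm.

Assign $x$ to a stratum according to the first ball containing $I_{F_1}$, the first ball containing $I_{F_0}$, and an interval of length $\epsilon$ containing $e_1$. This uses at most $\lceil1/\epsilon\rceil\exp(2C\epsilon^{-1/2})$ strata.

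Within a stratum, the pooled law of each arm is a mixture of its conditional laws. Balls are convex, so the pooled $I_F$ is within $2\epsilon$ of each conditional one. Since $\mu_F=1-I_F(1)$, the corresponding functions $S_F$, and hence $M_F$, differ by at most $2\Gamma\epsilon$. The propensities differ by at most $\epsilon$. So $\min_u\Psi$ changes by at most $(2\Gamma+1)\epsilon$, while the term $EW$ in (3) is unchanged on average.

For large $N$, take $\epsilon$ to be a sufficiently large multiple of $(\log N)^{-2}$. For the remaining $N$, enlarge $C_\Gamma$, using $|\tau^\sharp|\le1$. ∎
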